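\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\LDR}{\mathcal{L}^{\mathsf{DR}}}
\newcommand{\LPL}{\mathcal{L}^{\mathsf{PL}}}
\newcommand{\LTL}{\mathcal{L}^{\mathsf{TL}}}

\title{How Much Negative Weight Does\\ Doubly Robust Self-Training Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust self-training removes the bias of pseudo-labels by giving some examples negative weight. We determine how much negative weight a black-box method needs. There are $n$ labeled samples, $m$ unlabeled samples, a teacher with error rate at most $\eps$, and a bounded, nondegenerate loss on finitely many labels. The learner must return one of $e^d$ students, where $d$ is large and $n\ge d$. It reaches them through at most $e^{cd}$ adaptive training or evaluation calls. A training call may use arbitrary nonnegative weights, and may subtract mass $\nu$ if it spreads a unit of weight over the data. We show that, up to factors depending on the loss, the minimax excess risk over distributions and student classes is
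\[
\sqrt{d/(m+n)}+\min\{\eps,\sqrt{\eps d/n}\}+(\rho-\nu/\eps)_+\min\{\eps,\sqrt{d/n}\},
\]
where $\rho\in[0,1]$ is an explicit invariant of the loss. It vanishes exactly for weighted symmetric losses, and it equals one for clipped cross-entropy and the Brier score. When $\rho>0$, exponentially many rounds of relabeling and nonnegative reweighting do not improve the worst-case rate of the better of pseudo-labeling and labeled-only training. For every $\nu$, one training call attains the optimal rate.
\end{abstract}

\section{Introduction}

A self-training method fits a student to labels supplied by a teacher, and so inherits the teacher's mistakes. Most remedies edit the training set. They filter or soften the pseudo-labels, give the true labels more weight, or repeat the procedure with the student as the new teacher \citep{xie2020,sohn2020}. Each round is still ordinary training with nonnegative weights.

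The doubly robust loss of \citet{zhu2023} is different, because it \emph{subtracts} the loss of the pseudo-labels that are seen to be wrong. It is unbiased for every teacher and has small variance for an accurate one. The subtraction has a cost. For unclipped cross-entropy, one negative weight makes the objective unbounded below over unrestricted predictors. \citet{zhu2023} found direct minimization unstable, and they damp the correction with a curriculum. It would be preferable to get the same guarantee with less subtraction, or with none. This leads to our question:
\begin{quote}
\emph{If a method may relabel, reweight and retrain many times, how much negative weight does it need to match doubly robust self-training, and what does it lose with less?}
\end{quote}
We answer it for methods that treat training as a black box and return a member of the student class.

\subsection{Main results}

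Let $X_1,\dots,X_m$ be the unlabeled samples, $(X_i,Y_i)_{i=m+1}^{m+n}$ the labeled samples, and $\hat f$ the teacher. The pseudo-label loss and the labeled-only loss are
\[
\LPL(\theta)=\frac1{m+n}\sum_{i=1}^{m+n}\ell_\theta(X_i,\hat f(X_i)),
\qquad
\LTL(\theta)=\frac1n\sum_{i=m+1}^{m+n}\ell_\theta(X_i,Y_i).
\]
The doubly robust loss is $\LDR=\LPL+\mathcal C$, where
\[
\mathcal C(\theta)=\frac1n\sum_{i=m+1}^{m+n}\big(\ell_\theta(X_i,Y_i)-\ell_\theta(X_i,\hat f(X_i))\big).
\]
Only the teacher's mistakes contribute to $\mathcal C$. For a teacher with error rate $\eps$, the loss $\LDR$ therefore subtracts mass about $\eps$ from an objective of mass one. We allow a learner to subtract mass $\nu$ in each training call.

\begin{theorem}[Informal]
Fix a bounded, nondegenerate loss on finitely many labels. Consider learners that must return one of $e^d$ students after at most $e^{cd}$ black-box calls, each with negative mass at most $\nu$ in the sense of Section~\ref{sec:model}. For large $d$ and $n\ge d$, the minimax excess risk is of order
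\[
\underbrace{\sqrt{\frac d{m+n}}+\min\Big\{\eps,\sqrt{\frac{\eps d}n}\Big\}}_{\text{rate of }\LDR}
+\underbrace{\Big(\rho-\frac\nu\eps\Big)_+\min\Big\{\eps,\sqrt{\frac dn}\Big\}}_{\text{cost of subtracting too little}},
\]
where $\rho\in[0,1]$ depends only on the loss and is given by \eqref{eq:rho}.
\end{theorem}

The main work is the lower bound for the last term. Within this model, the theorem has three consequences.
\begin{itemize}
\item \emph{Negative weights can be avoided exactly for weighted symmetric losses.} For every other loss, avoiding them multiplies the number of labels needed for high accuracy by a factor of order $1/\eps$.
\item \emph{For cross-entropy, $\LDR$ subtracts the right amount.} Here $\rho=1$. As $\eps\to0$, a budget of $0.99\,\eps$ gives the same order of risk as a budget of zero.
\item \emph{Damping the correction is the best use of a smaller budget.} The optimal rate is attained by the curriculum loss of \citet{zhu2023}, at a suitable fixed coefficient, when the observed teacher error is at most $\sqrt{d/n}$. Otherwise it is attained by a mixture of $\LDR$ and $\LTL$.
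\end{itemize}
The general guarantee of \citet{zhu2023} bounds the gradient of $\LDR$ at the true parameter. We measure excess risk, which can be compared across arbitrary learners, and our $d$ is the log-cardinality of the class.

\subsection{Related work}

\textbf{Debiased losses.}
Corrections of the form $\mathcal C$ come from missing-data inference \citep{robins1994}. They were used for semi-supervised learning by \citet{schmutz2022} and \citet{zhu2023}, and for confidence sets by \citet{ppi2023}. Mixtures with the labeled-only loss appear in \citet{schmutz2022} and \citet{ppipp2023}, where the coefficient is tuned to reduce variance. Thus the objectives in our upper bound are known, and our contribution is their optimality under a budget. Training difficulties with unbiased risk estimates are also reported by \citet{kiryo2017}, \citet{chou2020} and \citet{pham2025}.

\medskip\noindent
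\textbf{Nonnegative weights and teacher-assisted learning.}
Given explicit moment conditions, empirical likelihood can exploit predictions through probability weights \citep{wang2025}. On the negative side, the closest result we know is Theorem~4 of \citet{chen2026}. It shows that Gaussian support vector machines with nonnegative weights are suboptimal in a transfer problem with reversed source labels. That bound concerns one family of fits, which must keep the original labels, and relabeling evades it. Ours allows arbitrary relabeling, synthetic inputs and a budget of negative weight. \citet{yamamoto2026} separate two particular student--teacher estimators, and \citet{zhou2026} gives minimax rates for regression with a black-box predictor. A bound that depends only on the available data cannot give our last term, since $\LDR$ avoids it with the same data.

\medskip\noindent
\textbf{Symmetric losses.}
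A loss is symmetric if its sum over the labels is constant. This property is known to simplify or remove loss corrections for noisy and complementary labels \citep{vanrooyen2015,ghosh2017,ishida2017}, and the case $\rho=0$ of our upper bound uses the same identity. \citet{vanrooyen2015} also prove an algebraic converse for the noise-corrected loss. Our converse applies to all adaptive black-box learners.

\medskip\noindent
\textbf{Oracle lower bounds.}
Lower bounds against optimization oracles were proved for online learning by \citet{hazan2016}. Planting a hypothesis that the oracle never reveals is used by \citet{dughmi2026} for instance-optimal semi-supervised learning and by \citet{okoroafor2026} for multicalibration. We follow this general plan. In our problem one signed call finds the planted student, so the proof must track the sign and mass of the weights. We do so with a comparison inequality for halfspaces under product measures (Lemma~\ref{lem:compare}). Its proof combines an entropy argument in the style of \citet{marton1986} with the fourth moment method \citep{berger1997}.

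\section{Self-Training with Limited Negative Weight}\label{sec:model}

Fix a finite label set $\cY$, a set $\cA$ of predictions, and a loss $\ell:\cA\times\cY\to[0,1]$. An \emph{instance} consists of an input space $\cX$, a distribution of $(X,Y)$, a teacher $\hat f:\cX\to\cY$ with $\PP(Y\ne\hat f(X))\le\eps$, and students $h_\theta:\cX\to\cA$ indexed by $\Theta=\{1,\dots,M\}$. All samples are independent and come from this distribution. We write
\[
\ell_\theta(x,y)=\ell(h_\theta(x),y),\qquad L(\theta)=\E\,\ell_\theta(X,Y),\qquad d=\log M,\qquad \Delta=\sqrt{d/n}.
\]

The learner is given the samples, $\cX$, $\hat f$, $\ell$ and all numerical parameters. It may randomize and has unlimited computation. It makes at most $T$ adaptive calls of the following kinds and then outputs some $\hat\theta\in\Theta$.
\begin{itemize}
\item An \emph{evaluation call} names an index $\theta$ and receives the whole function $h_\theta$.
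\item A \emph{training call} names finitely supported weights $w:\cX\times\cY\to\R$ and a penalty $\Omega:\Theta\to\R$. It receives the smallest index that minimizes $\sum_{x,y}w(x,y)\ell_\theta(x,y)+\Omega(\theta)$.
\end{itemize}

Rescaling an objective does not change its minimizer, so negative mass needs a unit. List the $m+n$ pseudo-labeled examples $(X_i,\hat f(X_i))$ and the $n$ labeled examples. A \emph{base weighting} distributes total mass one over this list and gives no entry more than $1/n$. The losses $\LPL$ and $\LTL$, the usual self-training loss, and their mixtures all come from base weightings. We call $w$ \emph{$\nu$-admissible} if either $w\ge0$, or
\begin{equation}\label{eq:adm}
w=w^0+w^+-w^-,\qquad w^0\text{ a base weighting},\quad w^+,w^-\ge0,\quad \sum_{x,y}w^-(x,y)\le\nu .
\end{equation}
The weights $w^+$ and $w^-$ may sit on any inputs and labels, and the mass of $w^+$ is unrestricted. For $\nu=0$, admissibility just means $w\ge0$. That case already includes confidence thresholding, soft labels, augmented inputs, weight decay, validation and iterated self-training, with each round idealized as an exact minimization.

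Our object of study is
\[
\mathfrak R(\nu,T)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \E\Big[L(\hat\theta)-\min_\theta L(\theta)\Big].
\]
The infimum is over learners that, whatever answers they receive, make at most $T$ calls and use only $\nu$-admissible weights.

\subsection{Motivating example: Replacing one negative weight}

Suppose that the teacher says $y$ on a sample whose label is $y'$. The correction for this sample is proportional to $\ell(a,y')-\ell(a,y)$, where $a$ is the student's prediction. For the binary zero-one loss this equals $2\ell(a,y')-1$, so doubling the weight of the true label replaces the subtraction. For cross-entropy it equals $\log(a_y/a_{y'})$, and no such identity exists.

To measure the difference, let
\[
W=\operatorname{span}\{\ell(a,\cdot)-\ell(a',\cdot):a,a'\in\cA\}\subseteq\R^{\cY},
\]
and define
\begin{equation}\label{eq:rho}
\rho=\max\big\{s(y)-s(y'):\ s\in W\cap[0,1]^{\cY},\ y,y'\in\cY\big\}.
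\end{equation}
Rescaling $\ell$ does not change $\rho$.

\begin{assumption}\label{ass:nondeg}
The loss is nondegenerate, meaning that $W$ contains a nonconstant vector.
\end{assumption}

This excludes only losses of the form $\ell_1(a)+\ell_2(y)$, for which labels are irrelevant.

\begin{proposition}\label{prop:rho}
Under Assumption~\ref{ass:nondeg}, the following hold.
\begin{enumerate}
\item[(a)] For all $y,y'$ there are $c^+,c^-\in\R_{\ge0}^{\cY}$ with $\sum_zc^-_z\le\rho$ such that
$\ell(a,y')-\ell(a,y)-\sum_z(c^+_z-c^-_z)\ell(a,z)$
does not depend on $a$.
\item[(b)] We have $\rho=0$ if and only if $\ell$ is \emph{weighted symmetric}, meaning that $\sum_yc_y\ell(a,y)$ does not depend on $a$ for some strictly positive numbers $c_y$.
\item[(c)] We have $\rho=1$ if $\cA$ is a subset of the probability simplex with nonempty relative interior and $\ell$ is strictly proper on $\cA$. The latter means that each $\pi\in\cA$ is the unique minimizer of $a\mapsto\sum_y\pi_y\ell(a,y)$.
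\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:rho}. The multiclass zero-one loss has $\rho=0$. The Brier score has $\rho=1$, and so does clipped cross-entropy, by which we mean cross-entropy on probability vectors with all entries at least some fixed $b\in(0,1/|\cY|)$. Every intermediate value occurs: two predictions with loss vectors $(0,0)$ and $(1,1-r)$ give $\rho=r$.

By part (a), negative mass $\rho/n$ per observed mistake suffices to reproduce $\LDR$. A learner need not reproduce $\LDR$, however. It could use its earlier students to find regions where the teacher errs, and then reduce the weight of the pseudo-labels there. The next result shows that no such strategy improves the worst-case rate.

\subsection{Minimax rate for general loss}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:nondeg}, there are $c>0$ and $d_0\ge3$, depending only on $\ell$, with the following property. For all $n\ge d\ge d_0$, $m\ge0$, $\eps\in(0,1]$, $\nu\ge0$ and $1\le T\le e^{cd}$,
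\begin{equation}\label{eq:rate}
\mathfrak R(\nu,T)\asymp
\sqrt{\frac d{m+n}}+\min\{\eps,\sqrt\eps\,\Delta\}+\Big(\rho-\frac\nu\eps\Big)_+\min\{\eps,\Delta\},
\end{equation}
with implied constants depending only on $\ell$.
\end{theorem}

Appendix~\ref{app:upper} proves the upper bound and Appendix~\ref{app:lower} the lower bound. The range of $T$ is optimal up to the constant $c$. With $e^d$ evaluation calls the learner can minimize $\LDR$ by itself, and the last term disappears.

The upper bound uses one training call and does not require knowledge of $\eps$. Let $\hat\eps$ be the teacher's error rate on the labeled samples. Put $\alpha=\min\{1,\nu/(\rho\hat\eps)\}$, with $\alpha=1$ if $\rho\hat\eps=0$. The learner minimizes
\begin{equation}\label{eq:alg}
\widehat{\mathcal L}=
\begin{cases}
\alpha\LDR+(1-\alpha)\LPL, & \hat\eps\le\Delta,\\
\alpha\LDR+(1-\alpha)\LTL, & \hat\eps>\Delta,
\end{cases}
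\end{equation}
after rewriting the correction by Proposition~\ref{prop:rho}(a). The first line is the curriculum loss of \citet{zhu2023} with its coefficient frozen at $\alpha$.

For the lower bound, we plant one good student among random ones. The planted student has an unusually high loss against the teacher's label where that label is wrong, and a slightly low loss where it is right. It is hard to find for three reasons.
\begin{itemize}
\item On an unlabeled input the two effects combine so that the planted student is, on average, no better than a random one for any label.
\item On labeled inputs where the teacher is right, its advantage is at most of order $\Delta$. The best of $e^d$ random students does as well by chance.
\item On labeled inputs where the teacher is wrong, it differs much more from a random student. But its expected loss is at least as high for every label, so only a negative weight rewards this difference.
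\end{itemize}

\subsection{The cases of zero and critical budget}

Both corollaries below are under the conditions of Theorem~\ref{thm:main}. They follow by substitution in \eqref{eq:rate}, together with Proposition~\ref{prop:rho}(b).

\begin{corollary}\label{cor:zero}
With nonnegative weights,
\[
\mathfrak R(0,T)\asymp\sqrt{\frac d{m+n}}+
\begin{cases}
\min\{\eps,\sqrt{\eps d/n}\}, & \text{if $\ell$ is weighted symmetric},\\
\min\{\eps,\sqrt{d/n}\}, & \text{otherwise}.
\end{cases}
\]
\end{corollary}

Minimizing $\LPL$ gives excess risk $O(\sqrt{d/(m+n)}+\eps)$, and minimizing $\LTL$ gives $O(\sqrt{d/n})$. The second case is therefore the rate of the better baseline. Suppose that unlabeled data are plentiful and that the target excess risk $\gamma$ is below a small constant times $\eps$. Then $\LDR$ needs order $\eps d/\gamma^2$ labels. For a loss that is not weighted symmetric, nonnegative weights need order $d/\gamma^2$, which is enough to learn without any teacher.

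\begin{corollary}\label{cor:critical}
If $n\ge d/\eps^2$ and $m\ge n/\eps$, then
\[
\mathfrak R(\nu,T)\asymp\Big(\sqrt\eps+(\rho-\nu/\eps)_+\Big)\sqrt{d/n}.
\]
\end{corollary}

In this range the doubly robust rate is attainable if and only if $\nu\ge\rho\eps-O(\eps^{3/2})$. So although Theorem~\ref{thm:main} gives the risk only up to constant factors, it gives the critical budget with its exact leading constant.

\section{Conclusions}

We have found the minimax cost of limiting negative weight in black-box self-training. The doubly robust loss has the optimal worst-case rate, and for strictly proper losses it uses, to first order, the least negative mass compatible with that rate.

The bound for the last term of \eqref{eq:rate} is a worst case over student classes. It does not cover methods that train with a different loss, exploit known structure such as convexity in $\theta$, or return an ensemble outside the class. It also makes no claim about the dynamics of stochastic gradient descent. A natural next problem is to find the critical budget for specific classes, such as neural networks of a given architecture.

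\appendix

\section{Proof of Proposition~\ref{prop:rho}}\label{app:rho}

A vector $c$ lies in $W^\perp$ exactly when $\sum_zc_z\ell(a,z)$ does not depend on $a$.

(a) Let $\mathbf e_y$ denote a coordinate vector. The linear program $\max\{s(y)-s(y'):s\in W,\ 0\le s\le1\}$ is feasible and has value at most $\rho$. Its dual is
\[
\min\Big\{\sum_zc^-_z:\ c^+,c^-\ge0,\ \ \mathbf e_{y'}-\mathbf e_y-(c^+-c^-)\in W^\perp\Big\}.
\]
Strong duality gives the claim.

(b) If $W^\perp$ contains a strictly positive vector, then $W\cap[0,1]^{\cY}=\{0\}$ and $\rho=0$. For the converse we use Stiemke's alternative: if $W^\perp$ contains no strictly positive vector, then $W$ contains a nonzero $s\ge0$. If this $s$ is constant, add to it a small multiple of a nonconstant vector of $W$. After scaling we have a nonconstant vector in $W\cap[0,1]^{\cY}$, so $\rho>0$.

(c) Suppose that $c\in W^\perp$ is nonzero. Choose $\pi$ in the relative interior of $\cA$ and not proportional to $c$. For small $t\neq0$, the vector $\pi'=(\pi+tc)/(1+t\sum_yc_y)$ lies in $\cA$ and differs from $\pi$. The expected losses under $\pi$ and $\pi'$ are increasing affine functions of each other, so they have the same minimizers. This contradicts strict propriety. Hence $W=\R^{\cY}$ and $\rho=1$. \qed

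\section{Proof of Theorem~\ref{thm:main}: Upper bound}\label{app:upper}

In both cases of \eqref{eq:alg}, $\widehat{\mathcal L}$ is the loss of a base weighting plus $\alpha\mathcal C$. Apply Proposition~\ref{prop:rho}(a) to each of the $n\hat\eps$ terms of $\mathcal C$ on which the teacher errs. This shifts the objective by a constant and leaves negative mass at most $\alpha\rho\hat\eps\le\nu$. So one admissible call minimizes $\widehat{\mathcal L}$. The excess risk is at most $2\|\widehat{\mathcal L}-L\|$, where $\|\cdot\|$ is the maximum norm over $\Theta$.

Define
\[
Z_1=\|\LPL-\E\LPL\|,\qquad Z_2=\|\mathcal C-\E\mathcal C\|,\qquad V=1+\|\LTL-L\|/\Delta .
\]
Since $\LDR$ is unbiased, $\|\LDR-L\|\le Z_1+Z_2$. Hoeffding's inequality and a union bound give $\E Z_1\lesssim\sqrt{d/(m+n)}$ and $\E V^2\lesssim1$. The summands of $\mathcal C$ lie in $[-1,1]$ and have second moment at most $\eps$. Bernstein's inequality and a union bound therefore give $\E Z_2\lesssim\sqrt\eps\Delta+\Delta^2$. Also $\|\mathcal C\|\le\hat\eps$, so $\E Z_2\le2\eps$. Using the first bound when $\eps\ge\Delta^2$ and the second otherwise,
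\[
\E Z_2\lesssim\min\{\eps,\sqrt\eps\Delta\}.
\]
If $\rho=0$, then $\alpha=1$ and we are done.

Let $\rho>0$, and set $\Phi(t)=(t-\nu/\rho)_+\min\{1,\Delta/t\}$ with $\Phi(0)=0$. This function is nondecreasing and $1$-Lipschitz, and $\Phi(\hat\eps)=(1-\alpha)\min\{\hat\eps,\Delta\}$. In the first case of \eqref{eq:alg}, $\widehat{\mathcal L}=\LDR-(1-\alpha)\mathcal C$. In the second, $\widehat{\mathcal L}-L=\alpha(\LDR-L)+(1-\alpha)(\LTL-L)$. In both cases,
\[
\|\widehat{\mathcal L}-L\|\le Z_1+Z_2+\Phi(\hat\eps)V\le Z_1+Z_2+\Phi(\eps)V+(\hat\eps-\eps)_+V.
\]
The number $\Phi(\eps)$ is $1/\rho$ times the last term of \eqref{eq:rate}, so it remains to bound the final summand.

Since $\E\hat\eps\le\eps$ and $\hat\eps$ has variance at most $\eps/n$, the Cauchy--Schwarz inequality gives
\[
\E[(\hat\eps-\eps)_+V]\lesssim\sqrt{\eps/n}\le\sqrt\eps\Delta .
\]
Moreover, replacing the first labeled sample by an independent copy changes $V$ by at most $1/(n\Delta)\le1$. By symmetry,
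\[
\E[(\hat\eps-\eps)_+V]\le\E[\hat\eps V]=\E\big[\mathbf 1\{Y_{m+1}\ne\hat f(X_{m+1})\}V\big]\le\eps(\E V+1)\lesssim\eps .
\]
The final summand is thus at most a constant times the second term of \eqref{eq:rate} in expectation. \qed

\section{Proof of Theorem~\ref{thm:main}: Lower bound}\label{app:lower}

It suffices to bound $\mathfrak R(\nu,T)$ from below by a constant times each term of \eqref{eq:rate}.

\subsection{The first two terms}\label{app:assouad}

These bounds are standard hypercube arguments, and they hold even if the student class is known. We use Assouad's lemma in the following form \citep[Theorem~2.12]{tsybakov2009}. If distributions indexed by $z\in\{\pm1\}^{d'}$ have Kullback--Leibler divergence at most $1/2$ between neighbors, then every estimator of $z$ has expected Hamming error at least $d'/4$ for some $z$.

By Assumption~\ref{ass:nondeg} there are $a,a',y_0,y_1$ such that the numbers $D_j=\ell(a,y_j)-\ell(a',y_j)$ satisfy $D_0\ne D_1$ and $D_0\ne0$. Let $d'=\lfloor\log_2M\rfloor\ge d$, $\cX=\{1,\dots,d'\}\times\{\pm1\}$ and $\hat f\equiv y_0$. For $v\in\{\pm1\}^{d'}$, let $h_v(i,\xi)$ equal $a$ if $\xi=v_i$ and $a'$ otherwise. Repeat students to obtain exactly $M$ indices.

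First let $Y\equiv y_0$ and $\PP_z(X=(i,\xi))=(1+t\xi z_i)/(2d')$, where $t=\frac14\sqrt{d/(m+n)}$. The divergence between the data distributions of neighbors is
\[
\frac{m+n}{d'}\,t\log\frac{1+t}{1-t}\le\frac{3(m+n)t^2}{d'}\le\frac12 .
\]
The risk of $h_v$ is $tD_0\langle v,z\rangle/(2d')$ plus a term free of $v$. Assouad's lemma gives excess risk at least $t|D_0|/4$.

Next let $X$ be uniform. Given $X=(i,\xi)$, let $Y=y_1$ with probability $\eps(1+t\xi z_i)/2$ and $Y=y_0$ otherwise, where now $t=\frac14\min\{1,\Delta/\sqrt\eps\}$. The teacher has error $\eps/2$, and unlabeled samples carry no information about $z$. Bounding the Bernoulli divergence by the $\chi^2$ divergence, neighbors have divergence at most $8n\eps t^2/d'\le1/2$. The risk of $h_v$ is $\eps t(D_1-D_0)\langle v,z\rangle/(4d')$ plus a term free of $v$. The excess risk is therefore at least $\eps t|D_1-D_0|/8\gtrsim\min\{\eps,\sqrt\eps\Delta\}$.

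\subsection{A comparison inequality for halfspaces}

A student that is worse on average might still win a training call through a large deviation. The following lemma controls this possibility for all weights at once, however uneven they are.

\begin{lemma}\label{lem:compare}
Let $\cA_0$ be a finite set, $0<p\le1/2$ and $v>0$. Let $q=\bigotimes_xq_x$ and $r=\bigotimes_xr_x$ be product distributions on $\cA_0^N$ with $r_x(a)\ge p$ for all $x,a$. Let $F(h)=\sum_{x=1}^Ng_x(h(x))$, and suppose that
\begin{equation}\label{eq:drift}
\sum_{x\notin I}\big(\E_{q_x}g_x-\E_{r_x}g_x\big)\ge0\qquad\text{whenever }|I|\le2v/p^2 .
\end{equation}
If $B=\{F\le t\}$ or $B=\{F<t\}$ satisfies $q(B)\ge e^{-v}$, then $r(B)\ge(p/8)^2e^{-2v/p^3}$.
\end{lemma}

\begin{proof}
The space is finite, so we may assume that $B=\{F\le t\}$. Let $\mu=q(\cdot\mid B)$, with marginals $\mu_x$, and put $\delta_x=\mu_x-q_x$. Since $q$ is a product, $\sum_x\KL(\mu_x\|q_x)\le\KL(\mu\|q)\le v$. Pinsker's inequality gives
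\begin{equation}\label{eq:pinsker}
\sum_x\|\delta_x\|_1^2\le2v .
\end{equation}
Hence $I=\{x:\|\delta_x\|_1>p\}$ has at most $2v/p^2$ elements.

Define a product distribution $r'$ as follows. For $x\in I$, let $r'_x$ be a point mass at a minimizer of $g_x$. For $x\notin I$, let $r'_x=r_x+\delta_x$. The entries of $\delta_x$ sum to zero, so for $x\notin I$ they are at most $p/2$ in absolute value, and $r'_x$ is a probability vector with entries at least $p/2$. By \eqref{eq:drift},
\[
\E_{r'}F\le\sum_{x\in I}\E_{\mu_x}g_x+\sum_{x\notin I}\big(\E_{\mu_x}g_x+\E_{r_x}g_x-\E_{q_x}g_x\big)\le\E_\mu F\le t .
\]

We claim that $r'(B)\ge p/8$. Under $r'$, write $Z=F-\E_{r'}F=\sum_{x\notin I}Z_x$ with independent centered summands, and let $\tau^2=\E Z^2$. The claim is clear if $\tau=0$. Otherwise, each value of $Z_x$ has probability at least $p/2$, so $Z_x^2\le(2/p)\E Z_x^2$ and $\E Z_x^4\le(2/p)(\E Z_x^2)^2$. Since $2/p\ge3$, expanding the fourth power gives $\E Z^4\le(2/p)\tau^4$. By the H\"older and Cauchy--Schwarz inequalities,
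\[
\frac{p\tau^2}2\le\frac{\tau^6}{\E Z^4}\le(\E|Z|)^2=4\big(\E[Z\mathbf 1\{Z<0\}]\big)^2\le4\tau^2\,r'(Z<0).
\]
As $\{Z<0\}\subseteq B$, the claim follows.

Finally, $\sum_ar'_x(a)^2/r_x(a)$ is at most $1+\|\delta_x\|_1^2/p$ for $x\notin I$, and at most $1/p$ for $x\in I$. In both cases it is at most $\exp(\|\delta_x\|_1^2/p^3)$. By Cauchy--Schwarz and \eqref{eq:pinsker},
\[
(p/8)^2\le r'(B)^2\le r(B)\prod_x\sum_a\frac{r'_x(a)^2}{r_x(a)}\le r(B)\,e^{2v/p^3}.\qedhere
\]
\end{proof}

\subsection{The third term}

Put $\beta=\rho-\nu/\eps$ and $\zeta=8\eps+2d/n$. If $\beta<6\zeta$, then
\[
\beta_+\min\{\eps,\Delta\}\le(48\eps+12\Delta^2)\min\{\eps,\Delta\}\le60\,\eps\Delta\le60\min\{\eps,\sqrt\eps\Delta\},
\]
and Appendix~\ref{app:assouad} already gives the bound. So assume that $\beta\ge6\zeta$. Then $\rho>0$, $\nu\le\eps$ and $\zeta\le1/6$.

\paragraph{Step 1: A random instance.}
Choose $s\in W\cap[0,1]^{\cY}$ and labels $y_0,y_1$ with $s(y_0)-s(y_1)=\rho$. By the definition of $W$, there are a finite set $\cA_0\subseteq\cA$ and a function $\sigma:\cA_0\to\R$ with
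\[
\sum_a\sigma(a)=0,\qquad\sum_a\sigma(a)\ell(a,y)=s(y)\quad\text{for all }y .
\]
Let $k=|\cA_0|$, $p=1/(2k)$ and $\eta_0=p/\max_a|\sigma(a)|$. These depend only on $\ell$. Let $u$ be uniform on $\cA_0$, and set $\eta=\eta_0\min\{1,\Delta/\eps\}$. For $b\in[-1,1]$, the vector $u_b=u+\eta b\sigma$ is a distribution with entries at least $p$, and
\begin{equation}\label{eq:shift}
\E_{u_b}\ell(\cdot,y)=\E_u\ell(\cdot,y)+\eta b\,s(y).
\end{equation}
Define
\[
\eps'=\eps-\eps^2,\qquad\kappa=\frac{\nu}{(1-\zeta)s(y_0)} .
\]
Then
\begin{equation}\label{eq:gap}
\rho\eps'(1-\eps')-\kappa s(y_0)\ge\rho\eps-2\eps^2-\nu(1+2\zeta)\ge\eps(\beta-3\zeta)\ge\eps\beta/2 .
\end{equation}
Since $\rho\le s(y_0)$, this also shows that $0\le\kappa\le\eps'$.

Let $X$ be uniform on $\cX=\{1,\dots,N\}$ and let $\hat f\equiv y_0$. We will let $N\to\infty$ with all other parameters fixed. Draw independent bits $e_x$ with mean $\eps'$, and give $x$ the label $y_{e_x}$. Independently draw $J$ uniformly from $\Theta$. Given these, draw all predictions independently according to
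\[
h_\theta(x)\sim u\quad(\theta\ne J),\qquad h_J(x)\sim u_{e_x-\eps'+\kappa}.
\]

\paragraph{Step 2: The planted student is the only good one.}
Fix $J$ and $\theta\ne J$. The difference $L(\theta)-L(J)$ is an average of $N$ bounded i.i.d.\ terms. By \eqref{eq:shift}, their mean is
\[
-\eta\,\E\big[(e_x-\eps'+\kappa)s(y_{e_x})\big]
=\eta\big(\rho\eps'(1-\eps')-\kappa\,\E s(y_{e_x})\big)\ge\eta\eps\beta/2 ,
\]
where we used $s(y_1)\le s(y_0)$ and \eqref{eq:gap}. Call the draw \emph{valid} if the teacher has error at most $\eps$ and $L(\theta)-L(J)\ge\eta\eps\beta/4$ for all $\theta\ne J$. Since $\eps'<\eps$, the law of large numbers shows that the draw is valid with probability $1-o(1)$.

\paragraph{Step 3: Admissible objectives do not favor it.}
The sample inputs are independent of the instance, and the labels reveal only the bits $e_x$ at labeled inputs. Given the data, $J$ and the other students, $h_J$ therefore has a product law $q$. We list its factors next to those of a reference law $r$:
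\[
\begin{array}{l|cc}
 & q_x & r_x\\ \hline
x\text{ is not a labeled input} & u_\kappa & u\\
x\text{ has observed label }y_0 & u_{-\eps'+\kappa} & u_{-\eps'}\\
x\text{ has observed label }y_1 & u_{1-\eps'+\kappa} & u
\end{array}
\]
By \eqref{eq:shift}, there are $b_x\in[\kappa,1]$ such that
\begin{equation}\label{eq:bx}
\E_{q_x}\ell(\cdot,y)-\E_{r_x}\ell(\cdot,y)=\eta b_xs(y)\qquad\text{for all }x,y .
\end{equation}
Let $U=u^{\otimes N}$. At most $n$ factors of $r$ differ from $u$, and each has
\[
\chi^2(u_{-\eps'}\|u)=k\sum_a(\eta\eps'\sigma(a))^2\le\tfrac14(\eta\eps'/\eta_0)^2\le\Delta^2/4 .
\]
Thus $1+\chi^2(r\|U)\le e^{d/4}$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:rU}
r(B)^2\le e^{d/4}\,U(B)\qquad\text{for every }B\subseteq\cA_0^N .
\end{equation}

Let $G$ be the event that the $m+n$ sample inputs are distinct and $\hat\eps\le8\eps$. It depends only on the data, and Markov's inequality gives $\PP(G^c)\le1/8+o(1)$. Suppose that $G$ holds, let $w$ be $\nu$-admissible, and put
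\[
g_x(a)=\sum_yw(x,y)\ell(a,y),\qquad F_w(h)=\sum_xg_x(h(x)).
\]
We check that the sum in \eqref{eq:drift} is nonnegative whenever $|I|\le d$. By \eqref{eq:bx}, that sum equals
\[
\eta\sum_{x\notin I}\sum_yw(x,y)\,b_xs(y),\qquad\text{where }0\le b_xs(y)\le1 .
\]
It is nonnegative if $w\ge0$. Otherwise, decompose $w$ as in \eqref{eq:adm}. Each input occurs at most twice in the list of examples, so $w^0$ puts mass at most $2d/n$ on inputs in $I$. It puts mass at most $\hat\eps\le8\eps$ on labels other than $y_0$. Hence $\sum_{x\notin I}w^0(x,y_0)\ge1-\zeta$, and the sum is at least
\[
\eta\big((1-\zeta)\kappa s(y_0)-\nu\big)=0 .
\]

Now take $v=p^3d/16$, so that $2v/p^2\le d$. Let $B$ be a strict or weak sublevel set of $F_w$. If $q(B)\ge e^{-v}$, then Lemma~\ref{lem:compare} and \eqref{eq:rU} give $U(B)\ge(p/8)^4e^{-d/2}$. Consequently, on $G$, every sublevel set $B$ of every admissible objective satisfies
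\begin{equation}\label{eq:key}
q(B)\le e^{-v}+(8/p)^4e^{d/2}\,U(B).
\end{equation}

\paragraph{Step 4: Adaptive calls do not find it.}
Fix a learner. Say that an index is \emph{touched} if it is evaluated, returned by a training call, or output. At most $T+1$ indices are touched.

Let $\omega$ consist of the data, the learner's random seed, $J$ and $(h_\theta)_{\theta\ne J}$. Define the \emph{deleted run} by answering each training call with the smallest minimizer over $\Theta\setminus\{J\}$, and stopping if the learner asks to evaluate $J$. This run is a function of $\omega$. Let $E$ be the event that it asks to evaluate $J$ or outputs $J$.

If the $t$th call of the deleted run is a training call $(w,\Omega)$, let $B_t$ be the set of $h\in\cA_0^N$ such that this call, made on the full class with $h_J=h$, would return $J$. Otherwise let $B_t=\emptyset$. The set $B_t$ is determined by $\omega$. When nonempty it is a sublevel set of $F_w$, strict or weak according to the tie-breaking rule. The true run and the deleted run agree until $J$ is first touched. Hence
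\begin{equation}\label{eq:touch}
J\text{ is touched}\iff E\text{ occurs or }h_J\in B_1\cup\dots\cup B_T .
\end{equation}

Consider an auxiliary experiment in which $\omega$ has the same law but $h_J\sim U$ is independent of $\omega$. In it, all students are i.i.d., and $J$ is independent of the class, the data and the seed. So $J$ is touched with probability at most $(T+1)/M$. The equivalence \eqref{eq:touch} holds for every value of $h_J$, so it applies here too and gives
\[
\PP(E)\le\frac{T+1}M,\qquad\E\,U(B_t)\le\frac{T+1}M\quad(1\le t\le T).
\]
These inequalities involve only $\omega$, and so they also hold in the original experiment. There, $h_J$ has law $q$ given $\omega$. By \eqref{eq:key}, \eqref{eq:touch} and $M=e^d$,
\begin{align*}
\PP(\hat\theta=J)&\le\PP(G^c)+\PP(E)+\sum_{t=1}^T\E\big[\mathbf 1_G\,q(B_t)\big]\\
&\le\frac18+o(1)+(T+1)e^{-d}+Te^{-p^3d/16}+(8/p)^4\,T(T+1)e^{-d/2}.
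\end{align*}
Take $c=p^3/32$. If $T\le e^{cd}$ and $d\ge d_0$, with $d_0$ depending only on $p$, the last three terms sum to at most $1/8$.

Together with Step~2, this shows that for large $N$, with probability at least $1/2$, the draw is valid and $\hat\theta\ne J$. So there is a fixed valid draw on which $\hat\theta\ne J$ with probability at least $1/2$. On that instance the expected excess risk is at least
\[
\frac{\eta\eps\beta}8=\frac{\eta_0}8\Big(\rho-\frac\nu\eps\Big)\min\{\eps,\Delta\},
\]
which is a constant times the third term of \eqref{eq:rate}. \qed

\end{document}
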